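\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp Linear Bounds on the Regret\\ of Joint Solomonoff Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two universal methods for predicting labels from arbitrary
inputs. The joint predictor applies Solomonoff's prior to the interleaved
sequence of inputs and labels. The chronological mixture, which underlies
AIXI, only conditions on the inputs. Wyeth and Hutter showed that the first
does not dominate the second, and conjectured that the second does not
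dominate the first. We prove their conjecture and quantify both gaps. On
every sequence the joint predictor loses at most $1+o(1)$ nats per round,
and at most $\frac12+o(1)$ after normalization, however complex the inputs
are. No smaller constants hold for all universal priors, and every
universal prior has linear regret even against a fair coin. In the opposite
direction, the largest gain per round is positive and equals
$\min\{\ln|\Y|,\ln\ln|\Z|\}$ up to an absolute additive constant, where
$\Z$ and $\Y$ are the input and label alphabets. Two steps of the proofs draw on the
construction by deficiency levels of Chernov and Hutter.
\end{abstract}

%==============================================================
\section{Introduction}
%==============================================================

In supervised and interactive learning, inputs $z_t$ alternate with labels
$y_t$, and only the labels have to be predicted. The inputs may be images,
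prompts, or the actions of an agent, and they need not follow any
computable law. Solomonoff's prior $M$ \cite{Sol64,Sol78} can be applied
directly to $z_1y_1z_2y_2\ldots$, in the way a generative model is applied
to a transcript. We call the resulting forecaster of labels the \emph{joint
predictor} $J$. Alternatively, one can mix all enumerable laws of the labels
given the inputs. This is the \emph{chronological mixture} $\xi$
\cite{Hut05,CSVV08}, which has bounded log-loss regret against each such
law.

Whether $M$ exploits the regularities of the labels among unstructured
inputs is an old question \cite[Problem~2.9]{Hut05}. For deterministic
labels, Lattimore, Hutter and Gavane \cite{LHG11} proved that the normalized
forecasts converge and that the unnormalized ones need not. See \cite{BK26}
for recent work on this problem, and \cite{Kus26} for a stochastic version
in which $M$ is replaced by a prior with a reflective oracle. Wyeth and
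Hutter \cite{WH25} studied $J$ as the belief of an agent that models its own
actions, and compared it with $\xi$. They deduced from \cite{LHG11} that
$\xi/J$ is unbounded, and conjectured that $J/\xi$ is unbounded too. To our
knowledge, the growth rate of neither ratio was known.

\paradot{What's new}
We show that both ratios grow exponentially in the worst case, and we bound
the exponents from both sides. After $n$ rounds, $\ln(\xi/J)\le n+o(n)$ on
every sequence, and normalization halves the leading term
(Theorem~\ref{thm:up}). This holds even for infinite alphabets. Earlier
methods give $n\ln|\Z|$ or $O(n\ln n)$. The constants $1$ and $\frac12$ are
optimal among bounds that do not depend on the prior or the alphabets
(Theorem~\ref{thm:sharp}), and no universal prior achieves sublinear regret
(Theorem~\ref{thm:every}). The reverse log-ratio $\ln(J/\xi)$ also grows
linearly on some sequence, for every universal prior and all finite
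alphabets with at least two letters. This proves the conjecture of Wyeth and
Hutter. We determine the slope within an absolute additive constant
(Theorem~\ref{thm:rev}).

Two steps of the proofs follow Chernov and Hutter \cite{CH05}, who bounded the loss
of $M$ after a single observed prefix. They attach a new hypothesis at the
point where the approximation of $M$ crosses a given level, and pay for
describing the level instead of the time. We pay for a level in every block
of the proof of Theorem~\ref{thm:rev}$(ii)$, and
show that the costs of the levels can be amortized. We also use their passage
from Kraft's inequality to dominance (Lemma~\ref{lem:major}$(i)$).

\paradot{Contents}
Section~\ref{sec:not} fixes notation, and Section~\ref{sec:setup} describes
the problem and the earlier bounds. Section~\ref{sec:regret} states the
regret bound and proves that it is tight. Section~\ref{sec:rev} treats the
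reverse direction. The upper bounds rest on one inequality, which is
established in Section~\ref{sec:kraft} and applied in
Section~\ref{sec:proof}. Section~\ref{sec:disc} lists what remains open.

%==============================================================
\section{Notation \& Definitions}\label{sec:not}
%==============================================================

For background on algorithmic information theory see \cite{LV08,Hut05}.

\paradot{Nodes and histories}
The input alphabet $\Z$ and the label alphabet $\Y$ are initial segments of
$\{0,1,2,\ldots\}$, finite or infinite, and both contain $0$ and $1$. A
\emph{node} is a finite alternating string $z_1y_1z_2\ldots$, and $\Lambda$
is the empty node. We write $x\sqsubseteq x'$ if $x$ is a prefix of $x'$,
and $x\sqsubset x'$ if it is a proper prefix. A \emph{history} of $n$ rounds
is a node $h=z_1y_1\ldots z_ny_n$. The first $t$ rounds of a history or of an
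infinite sequence are denoted by $h_t$. A set of histories is
\emph{label-separated} if it is prefix-free and any two of its elements
first differ at a label.

\paradot{Semimeasures and environments}
A \emph{semimeasure} is a function $\rho\ge0$ on nodes with
$\rho(\Lambda)\le1$ and $\sum_a\rho(xa)\le\rho(x)$. We put
$\rho(a|x):=\rho(xa)/\rho(x)$. An \emph{environment}, or chronological
semimeasure, is a function $\nu\ge0$ on histories with $\nu(\Lambda)\le1$ and
\[
  \sum_y\nu(hzy)\le\nu(h)\qquad\text{for every $h$ and every $z$}.
\]
Its forecasts are $\nu(y|hz):=\nu(hzy)/\nu(h)$.

\paradot{Universality}
A function is \emph{enumerable} if it can be computably approximated from
below. We say that $f$ \emph{dominates} $g$ if $f\ge cg$ for some $c>0$.
Throughout, $M$ is any enumerable semimeasure that dominates all enumerable
semimeasures. We call such an $M$ a \emph{universal prior}. If
$A_1,A_2,\ldots$ are uniformly enumerable semimeasures, then mixing them
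shows that
\begin{equation}\label{eq:family}
  M\;\ge\;c\,k^{-2}A_k\qquad\text{for all $k$, with $c>0$ independent of $k$.}
\end{equation}
The standard examples are the \emph{universal mixtures} $\sum_iw_i\rho_i$,
taken over an effective list of all enumerable semimeasures with positive
enumerable weights of sum at most $1$. Likewise, $\xi$ is any enumerable
environment that dominates all enumerable environments $\nu$. It satisfies
$\xi\ge c\,2^{-K(\nu)}\nu$, where $K$ is prefix complexity. Both $M$ and
$\xi$ are strictly positive. Constants in $O(\cdot)$ may depend on $M$ and
$\xi$, but not on the history.

\paradot{Approximations}
We fix a computable sequence $0=M_0\le M_1\le\cdots$ of rational, finitely
supported semimeasures that converges to $M$. To obtain one, take any
finitely supported rational approximation from below, and replace each term
by the least semimeasure above it. The indices are called \emph{stages}.

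%==============================================================
\section{Setup}\label{sec:setup}
%==============================================================

\paradot{Joint predictors}
Define $\hat M(h):=M(h)$ on histories and $\hat M(hz):=\sum_yM(hzy)$ on the
other nodes. Then $\hat M$ is a semimeasure, and $\hat M(y|hz)$ is
Solomonoff's normalized forecast of the label. The joint predictor and its
normalized version are
\[
  J(h_n):=\prod_{t=1}^nM(y_t|h_{t-1}z_t),\qquad
  \hat J(h_n):=\prod_{t=1}^n\hat M(y_t|h_{t-1}z_t).
\]
We have $M\le J\le\hat J$ on histories. The log-loss \emph{regret} of $J$
against an environment $\nu$ is $\ln(\nu(h_n)/J(h_n))$. In \cite{WH25}, $J$
and $\xi$ are called $\xi^U$ and $\xi^{\rm AI}$. Theorem~8 there says that
$J$ does not dominate $\xi$, and Conjecture~9 says that $\xi$ does not
dominate $J$.

\paradot{Earlier bounds}
Combining $\xi$ with uniformly distributed inputs gives an enumerable
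semimeasure. Hence $J(h_n)\ge M(h_n)\ge c|\Z|^{-n}\xi(h_n)$, and the regret
is at most $n\ln|\Z|+O(1)$. This charges the whole description of the inputs
to the labels.

The closest result in the reverse direction is due to Bauwens \cite{Bau14}.
He showed that the product of the universal chronological semimeasures for
the odd and for the even bits can be exponentially smaller than $M$. It
follows that the joint predictor beats the chronological one on at least one
of the two parities. It does not follow that this happens on the labels.

\paradot{Paying for a level}
For a computable measure $\mu$ and strings $x,w$, Chernov and Hutter
\cite{CH05} gave two bounds on $\log_2(\mu(w|x)/M(w|x))$. Each consists of a
conditional complexity of $\mu$ and one more term. In the first bound this
term is the complexity of the length of $x$. Summed over rounds, it gives
regret $O(n\ln n)$ against a computable environment. In the second bound it
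is $K(d)$, where $d$ is the rounded deficiency $\log_2(M(x)/\mu(x))$.

The reason is that the event $M(x)>2^d\mu(x)$ is enumerable, although the
conditional probabilities of $M$ are not. Whenever the event is seen, one
places the mass $2^d\mu$ on the extensions of $x$. These masses obey Kraft's
inequality on prefix-free sets, so $M$ dominates them once the level $d$ has
been paid for. The last section of \cite{CH05} also mentions interleaving,
as a possible way to make the complexity of $\mu$ conditional on the inputs.
It does not compare $J$ with $\xi$.

%==============================================================
\section{Regret Bounds}\label{sec:regret}
%==============================================================

\paradot{A constant per round}
The first result removes both the size of the inputs and the time from the
cost of a round. It is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:up}
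For finite or infinite alphabets, every universal prior, and every history
$h$ of $n\ge16$ rounds,
\[
  \ln\frac{\xi(h)}{J(h)}\le n+O\bigl(\sqrt{n\ln\ln n}\bigr),\qquad
  \ln\frac{\xi(h)}{\hat J(h)}\le\frac n2+O\bigl(\sqrt{n\ln\ln n}\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:kl}
Let the labels be sampled from a computable environment $\mu$ with
$\mu(\Lambda)=1$ whose forecasts sum to $1$. Let each input be an arbitrary
function of the past. Then for $n\ge16$
\[
  \sum_{t=1}^n\E\,{\rm KL}\bigl(\mu(\cdot|h_{t-1}z_t)\,\big\|\,\hat M(\cdot|h_{t-1}z_t)\bigr)
  \le\frac n2+K(\mu)\ln2+O\bigl(\sqrt{n\ln\ln n}\bigr).
\]
The same holds for $M$, with $n$ in place of $n/2$.
\end{corollary}

\begin{proof}
By the chain rule, the left side is $\E\ln(\mu(h_n)/\hat J(h_n))$. Use
$\xi\ge c\,2^{-K(\mu)}\mu$ and Theorem~\ref{thm:up}. The argument for $M$ is
the same.
\end{proof}

\paradot{Example: prompts and responses}
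Identify $\Z$ with a decidable prefix-free set of binary prompts, and $\Y$
with the responses of $b$ bits. Solomonoff's prior on bits, evaluated on
concatenations, is then a universal prior in our sense. Here $J$ is the
product of its bitwise forecasts over the response bits. By
Corollary~\ref{cor:kl}, the expected excess loss is at most $1/b+o(1)$ nats
per response bit. The responses may be noisy, and the prompts may be
arbitrarily long and chosen by an incomputable adversary. Thus the regret is
controlled by the number of turns, whatever their lengths.

\paradot{Optimality of the constants}
The next proof uses the leftmost random sequence, a device that we take from
Hutter and Muchnik \cite{HM07}; see also \cite{LH15}. In this section a
\emph{cell} is a label followed by the next input.

\begin{theorem}\label{thm:sharp}
For every $\eps>0$ and all sufficiently large alphabets, there are a
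universal mixture $M$, a computable environment $\mu$ and an infinite
sequence such that
\[
  \liminf_{n\to\infty}\frac1n\ln\frac{\mu(h_n)}{J(h_n)}\ge1-\eps .
\]
The same statement holds for $\hat J$, with $\frac12-\eps$ on the right.
\end{theorem}

\begin{proof}
Take distinct cells $e_1,\ldots,e_C$ and sets
$S_1\subseteq\cdots\subseteq S_C=\{e_1,\ldots,e_C\}$ with $e_j\in S_j$. They
are specified below. For an index string $u\in\{1,\ldots,C\}^n$, let $x(u)$
be the node $0\,e_{u_1}\cdots e_{u_n}$.

Fix a universal mixture $M'$, and call $u$ \emph{heavy} if
$M'(x(u))>C^{-n}$. The empty string is not heavy, and a string that is not
heavy has a child that is not heavy. So there is a lexicographically least
infinite index sequence $\omega$ without a heavy prefix. We have
$u\le_{\rm lex}\omega_{1:n}$ exactly when every string of length $n$ that
precedes $u$ has a heavy prefix. This relation is therefore enumerable. Any
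enumerable semimeasure on index strings can be transported to nodes, where
$M'$ dominates it, so its value on $\omega_{1:n}$ is $O(C^{-n})$. Hence
$\omega$ is Martin-L\"of random, and each index has frequency $1/C$ in it
\cite{LV08}.

Put $A(\Lambda)=A(0)=1$. For $u$ of length $n$ put
\[
  A(x(u)e):=C^{-n-1}\quad\text{if $e\in S_j$ for some $j$ with
  $uj\le_{\rm lex}\omega_{1:n+1}$}.
\]
Let $A$ vanish on all other nodes that end with an input. On a nonempty
history, let $A$ be the sum over its children. If some $A(x(u)e)$ is
positive, then $u\le_{\rm lex}\omega_{1:n}$, and so $A(x(u))=C^{-n}$. Thus $A$
is an enumerable semimeasure, and $M:=(1-\delta)A+\delta M'$ is a universal
mixture for rational $\delta\in(0,1)$.

Let $x=x(\omega_{1:n})$ and $j=\omega_{n+1}$. Let $y$ be the label of $e_j$,
and let $a_j\ge1$ count the cells in $S_j$ with this label. The cells $e$
with $A(xe)>0$ are exactly those of $S_j$, and $M'(xy)\le C^{-n}$. With
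$\lambda:=1+\delta C/(1-\delta)$, this gives
\[
  M(y|x)\le\lambda\,\frac{a_j}{C},\qquad
  \hat M(y|x)\le\lambda\,\frac{a_j}{|S_j|}.
\]
Since $\lambda\to1$ as $\delta\to0$, it remains to choose the cells and to
average over $j$.

For $J$, let $e_j$ have label $0$ and input $j$, and let
$S_j=\{e_1,\ldots,e_j\}$. Let $\mu$ always produce the label $0$. The mean of
$\ln(C/a_j)$ is $\frac1C\sum_j\ln(C/j)$, which tends to $1$ as $C\to\infty$.

For $\hat J$, use the $C=q^2$ cells $(y,z)\in\{1,\ldots,q\}^2$, and let $\mu$
be uniform on these $q$ labels. List first the cells with $z\le y$, in
lexicographic order. For such a cell $e_j=(y,z)$, let $S_j$ consist of those
of the $q^2$ cells that are lexicographically at most $(y,z)$. Then $a_j=z$
and $|S_j|=(y-1)q+z$. List the remaining cells afterwards, and let their sets
$S_j$ contain all cells, so that $a_j/|S_j|=1/q$. The mean of
$\ln(|S_j|/(qa_j))$ is at least
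\[
  \frac1{q^2}\Bigl(-\ln q+\sum_{y=2}^q\bigl(y\ln(y-1)-\ln y!\bigr)\Bigr).
\]
By Stirling's formula each summand is $y-O(\ln y)$, so this tends to
$\frac12$.
\end{proof}

\paradot{No choice of prior removes the linear term}
Theorem~\ref{thm:sharp} constructs an unfavorable prior. The next result
applies to all priors, and the competitor is just a fair coin.

\begin{theorem}\label{thm:every}
For every universal prior there are $c>0$ and an infinite sequence with
inputs and labels in $\{0,1\}$ such that
\[
  \ln\frac{2^{-n}}{J(h_n)}\;\ge\;\ln\frac{2^{-n}}{\hat J(h_n)}\;\ge\;cn-O(1).
\]
\end{theorem}

\begin{proof}
Let $\eps=2^{-k}$ with $k\ge2$. Give the four binary cells the following
levels $\tau$ and weights $\alpha$:
\[
\begin{array}{c|cccc}
 e&00&01&10&11\\ \hline
 \tau(e)&\eps&\frac12-\eps&\frac12&1-2\eps\\
 \alpha(e)&\eps&\frac12-\eps&\frac12&1-\eps
\end{array}
\]
For a node $x=0\,e_1\cdots e_n$ made of binary cells, put
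$U(x):=\prod_i\tau(e_i)$. Enumerate $M$ and wait for one of the events
\[
  \text{(I)}\quad M(x00)>\eps U(x),\qquad\qquad
  \text{(II)}\quad M(x0)>2\eps U(x).
\]
The \emph{type} of $x$ is the event seen first, with ties going to I. If
neither is ever seen, the type is $0$. The cell $00$ is always \emph{open} at
$x$. In addition, $01$ and $10$ are open for type I, and $11$ is open for
type II.

Put $A(\Lambda)=A(0)=1$. Let $A(xe)=\alpha(e)A(x)$ if $e$ is open at $x$, and
$A(xe)=0$ otherwise. Put
\[
  A(x0):=A(x00)+A(x01),\qquad
  A(x1):=\max\{\tfrac12A(x),\,A(x10)+A(x11)\},
\]
and let $A$ vanish elsewhere. For each type $A(x0)+A(x1)\le A(x)$, so $A$ is
an enumerable semimeasure, uniformly in $k$. By (\ref{eq:family}) we can fix
$k$ so large that $M\ge16\eps A$.

Starting from $x=0$, we append open cells so as to preserve $M(x)\le U(x)$.
\begin{itemize}
\item For type $0$ append $00$. The bound is preserved because (I) fails.
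\item For type I choose $y\in\{0,1\}$ minimizing $M(xy)$, so that
 $M(xy)\le U(x)/2$. If $y=1$, append $10$. If $y=0$, append $01$; here
 $M(x01)\le M(x0)-M(x00)<(\frac12-\eps)U(x)$.
\item For type II append $11$; here $M(x11)\le M(x)-M(x0)<(1-2\eps)U(x)$.
\end{itemize}
Let $n_0$ and $n_{\rm II}$ count the types $0$ and II in the first $n$ steps.
On the constructed sequence,
\[
  1\le\Bigl(\frac{1-\eps}{1-2\eps}\Bigr)^{n_{\rm II}}=\frac{A(x)}{U(x)}\le\frac1{16\eps},
\]
so $n_{\rm II}=O(1)$. In a step of type I, the normalized forecast of the
chosen label is at most $\frac12$. In a step of type $0$ it is at most
$\frac14$, because $M(x0)\le2\eps U(x)$ and
$M(x1)\ge16\eps A(x1)\ge8\eps U(x)$. Hence $\hat J(h_n)\le2^{-n-n_0+O(1)}$.

To bound $n_0$ from below, define a second enumerable semimeasure $A'$ with
the same open cells. It gives $00$ the weight $\eps/2$, multiplies the other
weights by $(1-\eps/2)/(1-\eps)\ge1+\eps/2$, and equals the sum over children
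on histories. The open weights still sum to at most $1$. On our sequence
\[
  2^{-n_0}(1+\eps/2)^{n-n_0}\le A'(x)/U(x)\le A'(x)/M(x)=O(1).
\]
Therefore $n_0\ge c'n-O(1)$ for some $c'>0$.
\end{proof}

%==============================================================
\section{Reverse Bounds and the Wyeth--Hutter Conjecture}\label{sec:rev}
%==============================================================

The joint predictor has one advantage: it divides by the exact value of
$M(hz)$, which an enumerable environment can only guess. An input changes the
binary order of magnitude of $M$ by an amount with about $\log_2|\Z|$
possible values. This suggests that a correct guess is worth about
$\ln\ln|\Z|$ nats per round, and this is so.

\begin{theorem}\label{thm:rev}
There is an absolute constant $c_*>0$ with the following property. Let the
alphabets be finite, and put $k_*:=\min\{|\Y|,\lceil\log_2|\Z|\rceil\}$. For
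all universal $M$ and $\xi$:
\begin{enumerate}
\item[$(i)$] Every history $h$ of $n$ rounds satisfies
\[
  \ln\frac{J(h)}{\xi(h)}\le\ln\frac{\hat J(h)}{\xi(h)}\le(\ln k_*+2)\,n+O(1).
\]
\item[$(ii)$] Some infinite sequence satisfies, for all $n$,
\[
  \ln\frac{J(h_n)}{\xi(h_n)}\ge\max\{c_*,\ \ln k_*-8\}\,n-O(1).
\]
\end{enumerate}
In particular, $\xi$ does not dominate $J$.
\end{theorem}

Part $(i)$ is proved in Section~\ref{sec:proof}. For $(ii)$ we divide time
into blocks. In each block we play a version of the game behind G\'acs's
theorem on the complexity of complexity \cite{Gac74,BS14}. Passing upper
bounds from one block to the next is in the spirit of \cite{Bau14}. The game
needs the current level of $M$. Following \cite{CH05}, we guess this level
and pay for the guess. We encode it relative to the bound left by the
preceding block, and universality then forces the average cost to be
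constant.

\begin{proof}[Proof of $(ii)$]
Fix positive integers $k,m,l$ with $m(|\Z|-1)\ge2^{k-1}$ and $|\Y|^l\ge k$. A
\emph{branch} is a string $b=(00)^iz$ with $0\le i<m$ and
$z\in\Z\setminus\{0\}$. The branches form a prefix-free set with at least
$2^{k-1}$ elements. Fix distinct \emph{answers} $w_1,\ldots,w_k$, each
consisting of $l$ labels separated by inputs $0$. Put $\theta_j:=2^{j-k}$.

\paradot{Offers}
Given a history $h$ and positive rationals $u,v$, we enumerate a list of
\emph{offers} $(e,\theta)$. Here $e$ is a continuation of $h$, and the weight
of the offer is $\theta/8$. The first is the \emph{idle offer}
$((00)^{m-1},1)$. After that, take the first branch $b$ and $j=1$. Offer
$(bw_j,\theta_j)$, and enumerate $M$ and $\xi$ until one of two things is
seen:
\begin{itemize}
\item $\xi(hbw_j)>v/k$. Then keep $b$ and increase $j$ by $1$.
\item $M(hb)>\theta_ju$. Then discard $b$, take the next branch, and reset $j=1$.
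\end{itemize}
Make the offer for the new pair $b,j$ and continue in the same way. Abort if
the branches or the answers run out, or if the total weight would exceed $1$.

Suppose that $M(h)\le u$ and $\xi(h)\le v$. For a fixed $b$, the histories
$hbw_j$ have the same inputs, so $\sum_j\xi(hbw_j)\le v$. Hence the answers
do not run out. Let $j(b)$ be the last index used with $b$. Since
$\sum_bM(hb)\le u$, the sum of $\theta_{j(b)}$ over the discarded branches is
less than $1$. So fewer than $2^{k-1}$ branches are discarded. The offers on
a branch $b$ weigh less than $2\theta_{j(b)}/8$ in total, so the whole list
weighs less than $(1+2+2)/8$. Thus the enumeration never aborts, and its last
offer $(bw_j,\theta_j)$ satisfies
\begin{equation}\label{eq:last}
  M(hb)\le\theta_ju,\qquad \xi(hbw_j)\le v/k .
\end{equation}

\paradot{A machine that guesses levels}
Let $\bar M(h)$ be the integer power of $2$ with $M(h)\le\bar M(h)<2M(h)$.
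Consider a randomized machine with state $(h,u,v)$, started in
$(\Lambda,\bar M(\Lambda),1)$. It enumerates the offers for its state and
selects each with probability equal to its weight. With the remaining
probability it stalls. Having selected $(e,\theta)$, it prints $e$ and draws
an integer $d\ge0$ with probability $2^{-d/2}/4$. These probabilities sum to
less than $1$, and otherwise it stalls again. Its new state is
$(he,\,2^{-d}\theta u,\,v')$, where $v'=v$ after the idle offer and $v'=v/k$
after any other. The probability $A(x)$ that the output extends $x$ is an
enumerable semimeasure.

\paradot{The sequence}
We follow one run of the machine, in which $u=\bar M(h)$ and $\xi(h)\le v$
hold at the start of every block. If $M(h(00)^{m-1})\le2^{-20}u$, select the
idle offer. Otherwise select the last offer. In both cases $M(he)\le\theta u$,
so there is a $d\ge0$ with $2^{-d}\theta u=\bar M(he)$, and we choose it. In
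an idle block $d\ge20$. The bound on $\xi$ is preserved by (\ref{eq:last}),
or by monotonicity in an idle block.

Let $h^B$ be the history after $B$ blocks, and let $\theta^{(i)}$ and $d_i$ be
the values used in block $i$. By universality,
\[
  \prod_{i=1}^B2^{-d_i}\theta^{(i)}\;\ge\;M(h^B)\;\ge\;cA(h^B)
  \;\ge\;c\prod_{i=1}^B\frac{\theta^{(i)}}8\cdot\frac{2^{-d_i/2}}4 .
\]
The factors $\theta^{(i)}$ cancel, and we obtain
\begin{equation}\label{eq:levels}
  \sum_{i=1}^Bd_i\le10B+O(1).
\end{equation}

We now estimate the factor that a block contributes to $J$. The product of the
label forecasts between two nodes $x\sqsubseteq x'$ is at least
$M(x')/M(x)$. So an idle block contributes at least $M(he)/u>2^{-d-1}$. In
any other block the answer contributes at least $M(he)/M(hb)>2^{-d-1}$, by
(\ref{eq:last}). The initial part $(00)^i$ of such a block contributes at
least $M(h(00)^{m-1})/u>2^{-20}$.

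\paradot{Choice of parameters}
First take $m=l=1$ and $k=k_*$. Then there are no idle blocks, the initial
parts are empty, and every block is one round. By (\ref{eq:levels}),
$\log_2J(h_n)\ge-11n-O(1)$, while $\xi(h_n)\le k_*^{-n}$. As $11\ln2<8$, this
gives the slope $\ln k_*-8$.

Next take $k=2^{64}$, $l=64$ and $m=2^{k-1}$, which is admissible for all
alphabets. By (\ref{eq:levels}), at most $B/2+O(1)$ blocks are idle. Hence
\[
  \log_2\xi(h^B)\le-32B+O(1),\qquad \log_2J(h^B)\ge-31B-O(1).
\]
Blocks have between $1$ and $m+l$ rounds, and both $J$ and $\xi$ are
nonincreasing along the sequence. This gives the slope
$c_*:=(\ln2)/(m+l)$ for all $n$. We use whichever of the two choices gives the
larger slope.
\end{proof}

%==============================================================
\section{A Kraft Inequality for Approximations}\label{sec:kraft}
%==============================================================

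For the upper bounds we multiply $M$ by a function of its own conditional
probabilities. Such a product need not be enumerable, but its supremum over
the stages is. The difficulty is that different nodes attain their suprema at
different stages. We show that the suprema still obey Kraft's inequality,
provided that every increment of mass can pay for the largest factor it may
receive later.

In this section $0=\rho_0\le\rho_1\le\cdots$ are finitely supported
semimeasures. Every node $v\ne\Lambda$ has a \emph{factor}
$g_r(v)\in[0,\infty)$ at each stage $r\ge1$. The factors need not be
computable. We call a node $x$ \emph{balanced} if, for every $s$,
\begin{equation}\label{eq:bal}
  \sum_a\sum_{r=1}^s\bigl(\rho_r(xa)-\rho_{r-1}(xa)\bigr)\max_{r\le i\le s}g_i(xa)
  \;\le\;\rho_s(x).
\end{equation}
For instance, $x$ is balanced if all factors of its children equal $1$.

\begin{lemma}\label{lem:kraft}
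If all nodes are balanced, then every finite prefix-free set $P$ satisfies
\[
  \sum_{p\in P}\ \sup_r\ \rho_r(p)\prod_{\Lambda\sqsubset v\sqsubseteq p}g_r(v)\;\le\;1 .
\]
\end{lemma}

\begin{proof}
For a prefix $x$ of an element of $P$, put
\[
  V_s(x):=\sum_{p\in P,\ p\sqsupseteq x}\ \max_{1\le r\le s}\ \rho_r(p)\prod_{x\sqsubset v\sqsubseteq p}g_r(v).
\]
We prove $V_s(x)\le\rho_s(x)$ for all $s$, by induction from $P$ towards the
root. For $x\in P$ it holds with equality.

Otherwise fix $s$ and a child $xa$ that is a prefix of an element of $P$. Let
$G_r:=\max_{r\le i\le s}g_i(xa)$ and $G_{s+1}:=0$. This sequence is
nonincreasing, and $g_r(xa)\le\sum_{j=r}^s(G_j-G_{j+1})$. So for any numbers
$f_r\ge0$,
\[
  \max_{r\le s}g_r(xa)f_r\le\sum_{j=1}^s(G_j-G_{j+1})\max_{r\le j}f_r .
\]
Apply this with $f_r=\rho_r(p)\prod_{xa\sqsubset v\sqsubseteq p}g_r(v)$ and
sum over the elements $p\sqsupseteq xa$ of $P$. By the induction hypothesis,
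their contribution to $V_s(x)$ is at most
\begin{align*}
  \sum_{j=1}^s(G_j-G_{j+1})V_j(xa)
  &\le\sum_{j=1}^s(G_j-G_{j+1})\rho_j(xa)\\
  &=\sum_{r=1}^sG_r\bigl(\rho_r(xa)-\rho_{r-1}(xa)\bigr).
\end{align*}
Summing over $a$ and using (\ref{eq:bal}) completes the induction. Finally,
take $x=\Lambda$ and let $s\to\infty$.
\end{proof}

The constants $1$ and $\frac12$ come from the following one-step estimate.

\begin{lemma}\label{lem:step}
Let $0<\gamma<1$, let $x$ be a node, and let $\pi_a\ge0$ with
$\sum_a\pi_a\le1$. Put
\[
  g_r(xa):=\frac1{\kappa_\sigma}\Bigl(\frac{\pi_a}{\rho_r(a|x)}\Bigr)^{\gamma},
  \qquad \kappa_\sigma:=1+\sigma\gamma+\frac{\gamma^2}{1-\gamma},
\]
with $g_r(xa):=0$ if $\rho_r(xa)=0$. Then $x$ is balanced in each of the
following cases:
\begin{enumerate}
\item[$(i)$] $\sigma=1$, so that $\kappa_\sigma=1/(1-\gamma)$;
\item[$(ii)$] $\sigma=\frac12$, and $\rho_r(x)=\sum_a\rho_r(xa)$ for all $r$.
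\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$. We may assume $\rho_s(x)>0$, and consider only the letters $a$ with
$p_a:=\rho_s(a|x)>0$.

$(i)$ For $r\le i\le s$ we have $\rho_i(x)\le\rho_s(x)$ and
$\rho_i(xa)\ge\rho_r(xa)$. Since $t^{-\gamma}$ decreases, the letter $a$
contributes to the left side of (\ref{eq:bal}) at most
\[
  (1-\gamma)\bigl(\pi_a\rho_s(x)\bigr)^\gamma\int_0^{\rho_s(xa)}t^{-\gamma}dt
  =\rho_s(x)\,\pi_a^\gamma p_a^{1-\gamma}.
\]
Now sum over $a$, using
$\pi_a^\gamma p_a^{1-\gamma}\le\gamma\pi_a+(1-\gamma)p_a$.

$(ii)$ Put $f_r:=\rho_r(x)/\rho_s(x)$ for $0\le r\le s$. Let
$\phi_a:[0,1]\to[0,1]$ interpolate linearly between the values
$\phi_a(f_r):=\rho_r(xa)/\rho_s(xa)$. This is well defined, because two
stages with the same $f_r$ have the same mass at every child. The function
$\phi_a$ is nondecreasing, and $\sum_ap_a\phi_a(f)=f$ for all $f$. Therefore
\begin{equation}\label{eq:half}
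  \eta_a:=\int_0^1(1-\phi_a(f))\,df\in[0,1]\qquad\text{satisfies}\qquad
  \sum_ap_a\eta_a=\tfrac12 .
\end{equation}

For a fixed $a$, let $R$ be a random stage with $\Prob[R\le r]=\phi_a(f_r)$,
and put
\[
  X:=\min_{R\le i\le s}\phi_a(f_i)/f_i\;\in(0,1].
\]
The contribution of $a$ to (\ref{eq:bal}) is exactly
$\kappa_\sigma^{-1}\rho_s(x)\,\pi_a^\gamma p_a^{1-\gamma}\,\E X^{-\gamma}$.
For $0<t<1$, let $i$ be the last stage up to $s$ with $0<\phi_a(f_i)\le tf_i$.
If there is none, then $\Prob[X\le t]=0$. Otherwise $X\le t$ implies
$R\le i$, and $\phi_a\le t$ on $[0,f_i]$. Writing $|\cdot|$ for Lebesgue
measure, we get
\[
  \Prob[X\le t]\le\phi_a(f_i)\le tf_i\le t\,\bigl|\{f:\phi_a(f)\le t\}\bigr| .
\]
With $\beta:=\gamma/(1-\gamma)$, it follows that
\begin{align*}
  \E X^{-\gamma}&=1+\int_0^1\gamma t^{-\gamma-1}\Prob[X\le t]\,dt
  \;\le\;1+\int_0^1\!\!\int_{\phi_a(f)}^1\gamma t^{-\gamma}\,dt\,df\\
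  &=1+\beta\int_0^1\bigl(1-\phi_a(f)^{1-\gamma}\bigr)df\;\le\;1+\beta\eta_a .
\end{align*}
Finally, (\ref{eq:half}) gives
\[
  \sum_a\bigl(\gamma\pi_a+(1-\gamma)p_a\bigr)(1+\beta\eta_a)
  \le\gamma(1+\beta)+(1-\gamma)\bigl(1+\tfrac\beta2\bigr)=\kappa_{1/2}.\qedhere
\]
\end{proof}

The last lemma turns Kraft's inequality into dominance. Its first part is the
corresponding step of \cite{CH05}.

\begin{lemma}\label{lem:major}
Let $W\ge0$ be an enumerable function on histories.
\begin{enumerate}
\item[$(i)$] If $\sum_{h\in P}W(h)\le1$ for all finite prefix-free $P$, then
 $W$ is bounded above by an enumerable semimeasure, uniformly in $W$.
\item[$(ii)$] If this holds for all finite label-separated $P$, then $W$ is
 bounded above by an enumerable environment.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar W(x)$ be the supremum of $\sum_{h\in P}W(h)$ over the finite sets
$P$ of the stated kind whose elements extend $x$. This function is
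enumerable, $\bar W\ge W$ on histories, and $\bar W(\Lambda)\le1$. In case
$(i)$, admissible sets below distinct children $xa$ have an admissible union.
In case $(ii)$, the same is true for the histories $hzy$ with a fixed $z$ and
distinct $y$. This gives the two defining inequalities.
\end{proof}

%==============================================================
\section{Proof of Theorems~\ref{thm:up} and~\ref{thm:rev}$(i)$}\label{sec:proof}
%==============================================================

We first outline the argument. Whenever a stage shows regret $D$ on a history
$h$ of $n$ rounds, we request for $h$ its current mass multiplied by
$e^{\gamma D}\kappa_\sigma^{-n}$. By Section~\ref{sec:kraft}, one enumerable
semimeasure meets all these requests. Since $M$ dominates this semimeasure,
the multiplier must stay bounded.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
For the first bound take $\rho_r=M_r$ and $\sigma=1$. For the second take
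$\rho_r=\hat M_r$ and $\sigma=\frac12$, where $\hat M_r$ is obtained from
$M_r$ as $\hat M$ is from $M$. In both cases $\rho_r(h)=M_r(h)$ on histories.
When this value is positive, put $J_r(h):=\prod_t\rho_r(y_t|h_{t-1}z_t)$. Its
limit $J_\infty(h)$ is $J(h)$ in the first case and $\hat J(h)$ in the second.

For $k\ge1$ let $\gamma=2^{-k}$, and for a history $h$ of $n$ rounds define
\[
  W_k(h):=\kappa_\sigma^{-n}\,\xi(h)^\gamma\sup_{r:\,M_r(h)>0}M_r(h)\,J_r(h)^{-\gamma}.
\]
These functions are enumerable uniformly in $k$. Give the factor $1$ to all
nodes that end with an input. For the children of a node $hz$, use the
factors of Lemma~\ref{lem:step} with $\pi_y=\xi(y|hz)$. All nodes are then
balanced. The product of the $\pi$'s along $h$ is
$\xi(h)/\xi(\Lambda)\ge\xi(h)$. So by Lemma~\ref{lem:kraft}, $W_k$ satisfies
the hypothesis of Lemma~\ref{lem:major}$(i)$. Note that the incomputable
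numbers $\pi_y$ occur only in this verification, and not in the definition of
$W_k$.

By (\ref{eq:family}), $W_k\le O(k^2)\,M$. Letting $r\to\infty$ in the
definition of $W_k$, we find
\[
  \kappa_\sigma^{-n}\Bigl(\frac{\xi(h)}{J_\infty(h)}\Bigr)^{\gamma}M(h)\le W_k(h)\le O(k^2)\,M(h).
\]
Cancel $M(h)$ and use $\ln\kappa_\sigma\le\sigma\gamma+2\gamma^2$. For all $h$
and $k$ this gives
\[
  \ln\frac{\xi(h)}{J_\infty(h)}\le\sigma n+2\gamma n+\frac{2\ln k+O(1)}{\gamma}.
\]
Choose $k$ with $2^{-k}\le\sqrt{(\ln\ln n)/n}<2^{1-k}$. Then $k=O(\ln n)$, and
the last two terms are $O(\sqrt{n\ln\ln n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}$(i)$]
Take $\rho_r=\hat M_r$. This time the nodes that end with a label get the
factor $1$. For the stages with $M_r(h)>0$, put
$I_r(h):=\prod_t\rho_r(z_t|h_{t-1})$, and let $I(h)$ be the limit. All suprema
below are over these stages. We have $M(h)=M(\Lambda)\,I(h)\,\hat J(h)$.

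First apply Lemma~\ref{lem:step}$(i)$ at every history, with $\gamma=\frac12$
and $\pi$ uniform on $\Z$. By Lemmas~\ref{lem:kraft} and~\ref{lem:major}$(i)$,
$M$ dominates the enumerable function
$2^{-n}|\Z|^{-n/2}\sup_rM_r(h)I_r(h)^{-1/2}$. Passing to the limit and
cancelling $M(h)$ gives
\begin{equation}\label{eq:inputs}
  I(h)\ge c\,(4|\Z|)^{-n}.
\end{equation}

Now put $\delta:=1/\ln(4|\Z|)\in(0,1)$, and consider the enumerable function
\[
  W(h):=\delta^n\sup_rM_r(h)\,I_r(h)^{\delta-1}.
\]
Let $P$ be a finite label-separated set. After any given history, the elements
of $P$ use at most one next input. Let $\pi$ be the point mass at that input,
or at $0$ if there is none, and apply Lemma~\ref{lem:step}$(i)$ with
$\gamma=1-\delta$. Lemma~\ref{lem:kraft} yields $\sum_{h\in P}W(h)\le1$. By
Lemma~\ref{lem:major}$(ii)$, $\xi$ dominates $W$. On the other hand,
(\ref{eq:inputs}) gives
\[
  W(h)\ge\delta^nM(\Lambda)\,I(h)^\delta\hat J(h)\ge c'\,(\delta/e)^n\hat J(h).
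\]
Hence $\ln(\hat J(h)/\xi(h))\le n\,(1+\ln\ln(4|\Z|))+O(1)$. Since
$\ln(4|\Z|)\le(3\ln2)\lceil\log_2|\Z|\rceil$, this slope is at most
$\ln\lceil\log_2|\Z|\rceil+2$. Finally, $\hat J\le1$ and
$\xi(h)\ge c''|\Y|^{-n}$, so the slope $\ln|\Y|$ is valid as well.
\end{proof}

%==============================================================
\section{Discussion}\label{sec:disc}
%==============================================================

\paradot{Conclusion}
The joint and the chronological universal predictors are incomparable: each
exceeds the other exponentially on some sequence. The two gaps have different
sizes. Modeling the inputs costs asymptotically at most one nat per round, or
half a nat with normalization, regardless of the alphabets. It can gain about
$\ln\ln|\Z|$ nats per round if there are enough labels. Both effects arise
because the value of $M$ is known only from below, and both are measured by
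the cost of its levels.

\paradot{Dependence on the prior}
Theorems~\ref{thm:up}, \ref{thm:every} and~\ref{thm:rev} hold for every
universal prior. The constants $1$ and $\frac12$ are exact as suprema over
priors and alphabets. For a fixed prior, we have shown only that the
worst-case regret per round lies in $(0,1]$ for $J$ and in $(0,\frac12]$ for
$\hat J$. We do not know whether a suitable prior makes it arbitrarily small.
The constant $c_*$ in Theorem~\ref{thm:rev} is extremely small, and we have
not tried to improve it.

\paradot{More open problems}
Our lower bounds for $\hat J$ choose the labels as well as the inputs. They
therefore do not determine the best constant for $\hat M$ in
Corollary~\ref{cor:kl}, where the labels are sampled. For $M$ the constant $1$
remains optimal there, because the corresponding example in
Theorem~\ref{thm:sharp} has deterministic labels. Wyeth and Hutter also ask
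how an agent that plans with $J$ performs on its own action sequence.
Theorem~\ref{thm:up} bounds its prediction regret, but says nothing about its
rewards.

\end{document}
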